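\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title{A Short Proof of the Recovery Guarantee for Multi-weight Nuclear Norm Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-weight nuclear norm minimization recovers a nearly rank-$r$ matrix from linear measurements with the help of $r'$-dimensional estimates of its column and row spaces. Fazael Ardakani, Daei and Haddadi stated an error bound for this method under a restricted isometry condition of order $32r$. We derive that bound from two short lemmas on tails of singular values. Their statement puts no limit on $r'$, but their argument uses a rank count that requires $r'=r$, and we show that the statement is false for $r'\ge 23r$. Our proof gives their condition and their constants unchanged for all $r'\le 15r$. The same proof covers every larger $r'$, with an explicit factor in front of one parameter. For $r'\le 11r$ that parameter can be dropped.
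\end{abstract}

\section{Introduction}
In channel estimation, collaborative filtering and seismic imaging, a nearly low-rank matrix $X\in\mathbb{R}^{n\times n}$ has to be estimated from data $y=\A(X+E)$. Here $\A:\mathbb{R}^{n\times n}\to\mathbb{R}^p$ is linear and the noise obeys $\|\A(E)\|_2\le e$. Earlier data often supply estimates of the column and row spaces of $X$. Let $\widetilde U,\widetilde V\in\mathbb{R}^{n\times r'}$ be orthonormal bases of these prior subspaces. Fazael Ardakani, Daei and Haddadi \cite{ADH} study the program
\begin{align}\label{program}
&\min_{Z\in\mathbb{R}^{n\times n}}\ \|PZQ\|_* \nonumber\\
&\ \mathrm{s.t.}\ \ \|y-\A(Z)\|_2\le e,
\end{align}
where
\begin{equation}\label{PQ}
P:=I-\widetilde U(I-\Lambda)\widetilde U^{T},\quad
Q:=I-\widetilde V(I-\Gamma)\widetilde V^{T}.
\end{equation}
The diagonal matrices $\Lambda$ and $\Gamma$ give each prior direction its own weight in $[0,1]$, so $\|P\|,\|Q\|\le1$. The main result of \cite{ADH}, Theorem~2 there, bounds the error of \eqref{program} under a restricted isometry property (RIP).

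\subsection{Contributions}
We give a short proof of this bound. It rests on the identity
\begin{equation}\label{split}
H=PHQ+(I-P)H+PH(I-Q)
\end{equation}
for the recovery error $H$. Optimality makes the first term close to a matrix of rank $2r$. The other two terms have rank at most $r'$, and for moderate $r'$ an RIP of order $32r$ absorbs them whatever their size. As a result we need no adapted bases of $\mathbb{R}^n$, no triangular factorization of $P$ and $Q$, no block norm formulas and no support subspaces. The principal angles enter through one diagonal $r\times r$ matrix identity.

The statement in \cite{ADH} needs a correction for large $r'$: we give a counterexample for every $r'\ge23r$. We prove it unchanged for $r'\le15r$, and in corrected form for all $r'$. We do not decide whether the uncorrected form holds for $15r<r'<23r$, a range that the argument of \cite{ADH} does not reach either.

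\subsection{Related Works and Key Differences}
Recht et al.\ \cite{RFP} gave the RIP analysis of the unweighted nuclear norm. Aravkin et al.\ \cite{Aravkin} introduced subspace weights, and Eftekhari et al.\ \cite{EYW} proved an RIP guarantee with one weight per subspace. The proof in \cite{ADH} extends their method, using bases constructed in \cite{DAH}, and is the only earlier argument for the multi-weight bound that we know. It reduces $P$ and $Q$ to block triangular form and estimates in norm how they distort each part of the error. We estimate the distortion mainly by its rank.

Several of our ingredients are known. Oymak et al.\ \cite{OMFH} simplified the unweighted theory by working with the singular values of the error itself, as we do. Charging a prior support to the order of the RIP is the idea behind the analyses of Vaswani and Lu \cite{VL} and Jacques \cite{Jacques} for sparse vectors, and our use of \eqref{split} is a matrix counterpart. Lemma~\ref{lem:rip} is the usual block argument combined with a norm inequality of Cai, Wang and Xu \cite[Prop.~1]{CWX}, which we reprove in one line. The operator in our counterexample is modeled on \cite[Thm.~4]{CWX}. The single-weight form of the product $a_ua_v$ below occurs in the matrix completion bound of \cite[Thm.~2]{EYW}.

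\subsection{Outline and Notations}
Section~\ref{sec:old} recalls the statement of \cite{ADH}. Section~\ref{sec:main} presents our theorem, Section~\ref{sec:large} treats large prior subspaces, and Section~\ref{sec:end} concludes. Appendices~\ref{app:lem}--\ref{app:nsp} contain the whole proof of the theorem.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Singular values $\sigma_i(Z)$ are non-increasing and are set to zero for $i>n$. Their tail is
\[
\tau_m(Z):=\sum_{i>m}\sigma_i(Z).
\]
We use two textbook facts:
\begin{align}
\sigma_i(LZR)&\le\|L\|\,\|R\|\,\sigma_i(Z),\label{ideal}\\
\tau_{l+m}(Y+Z)&\le\tau_l(Y)+\tau_m(Z).\label{subadd}
\end{align}
For the first, see \cite[Sec.~3.3]{HJ}. The second follows from the triangle inequality, since $\tau_m(Z)=\min\{\|Z-L\|_*:\rank L\le m\}$ \cite{Mirsky}.

\section{Multi-weight Nuclear Norm Minimization}\label{sec:old}
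This section fixes the setting of \cite{ADH} and restates its result.

\begin{defn}
The operator $\A$ has the RIP of order $k$ with constant $\delta\ge0$ if
\[
(1-\delta)\|Z\|_F\le\|\A(Z)\|_2\le(1+\delta)\|Z\|_F
\]
whenever $\rank Z\le k$. Throughout, $k=32r$ and $\delta=\delta_{32r}(\A)$ is such a constant.
\end{defn}

Let $X_r$ be a rank-$r$ truncated SVD of $X$, where $r\le r'$, and put $X_{r^+}:=X-X_r$. Let $\theta_u(i)$ and $\theta_v(i)$, $i\le r$, be the principal angles that the column and row spaces of $X_r$ form with their priors. As in \cite[Sec.~V-A and App.~A]{ADH}, the weights are attached to principal vectors. That is, the column and row spaces of $X_r$ have orthonormal bases $U,V\in\mathbb{R}^{n\times r}$ with
\begin{equation}\label{aligned}
\begin{aligned}
U^T\widetilde U&=[\,\diag(\cos\theta_u)\quad 0\,],\\
V^T\widetilde V&=[\,\diag(\cos\theta_v)\quad 0\,].
\end{aligned}
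\end{equation}

Write $\Lambda=\diag(\lambda_1,\dots,\lambda_{r'})$. For $i\le r$ put $c_i:=\cos\theta_u(i)$, $s_i:=\sin\theta_u(i)$ and $\Delta_i:=(\lambda_i^2c_i^2+s_i^2)^{1/2}$. Define
\begin{align*}
a_u&:=\max_{i\le r}\sqrt{\frac{\lambda_i^4c_i^2+s_i^2}{\lambda_i^2c_i^2+s_i^2}},\qquad
b_u:=\max_{r<i\le r'}(1-\lambda_i),\\
d_u&:=\max_{i\le r}\Big[\Big(\frac{\lambda_i}{\Delta_i}-1\Big)^2+\frac{(1-\lambda_i)^2c_i^2s_i^2}{\Delta_i^2}\Big].
\end{align*}
An empty maximum and a quotient $0/0$ are read as $0$. Define $a_v,b_v,d_v$ in the same way from $\Gamma$ and $\theta_v$. The parameters of \cite{ADH} are
\begin{align*}
\alpha_3&:=a_u+a_v,\\
\alpha_4&:=\max\{\sqrt{d_u},b_u\}+\max\{\sqrt{d_v},b_v\}.
\end{align*}
Since $a_u,a_v\le1$, they satisfy
\begin{equation}\label{alphas}
a_ua_v\le\alpha_3/2,\qquad b_u+b_v\le\alpha_4.
\end{equation}
Our recovery proofs use nothing else about $\alpha_3$ and $\alpha_4$.

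\begin{claim}[Theorem 2 of \cite{ADH}]\label{claim}
Let $\rho=\sqrt{(\alpha_3^2+\alpha_4^2)/15}$. If
\begin{equation}\label{cond}
\delta<\frac{1-\rho}{1+\rho},
\end{equation}
then every solution $\widehat X$ of \eqref{program} satisfies
\begin{equation}\label{bound}
\|\widehat X-X\|_F\le C_0\|X_{r^+}\|_*+C_1e,
\end{equation}
where, with $D:=1-\delta-(1+\delta)\rho$,
\begin{equation}\label{const}
C_0:=\frac{4}{D\sqrt{30r}},\qquad C_1:=\frac{2(1+\rho)}{D}.
\end{equation}
\end{claim}

These are the constants of \cite{ADH} with the factor $1-\delta$ cleared. Condition \eqref{cond} says that $D>0$. Equality is allowed in \cite{ADH}, but then $D=0$ and no finite bound is asserted.

\begin{rem}\label{rem:gap}
Appendix~B of \cite{ADH} treats a component $\mathcal P_{\widetilde T}(H)$ of the error as having rank at most $2r$. In suitable bases this component occupies $r'$ rows and $r'$ columns, so its rank can be $2r'$. In general, therefore, the count requires $r'=r$. The component is next compared with a block of rank $30r$. Even with the count corrected, that step needs $r'\le15r$.
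\end{rem}

\section{Recovery with Non-Uniform Weights}\label{sec:main}
Our main result applies to prior subspaces of any dimension.

\begin{thm}\label{main}
In the setting of Section~\ref{sec:old}, let
\[
\mu:=\frac14\max\Big\{\frac{r'}{r}-11,\,0\Big\},
\]
and let $\rho$ be any number with
\[
\rho\ge\sqrt{(\alpha_3^2+\mu^2\alpha_4^2)/15}.
\]
If \eqref{cond} holds, then every solution of \eqref{program} satisfies \eqref{bound} with the constants \eqref{const}. In particular, Claim~\ref{claim} holds as stated for all $r'\le15r$, since then $\mu\le1$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{rem}
For $r'\le11r$, which includes every experiment in \cite{ADH}, we have $\mu=0$ and $\alpha_4$ disappears. The proof then needs only $\rho\ge a_ua_v/\sqrt{32}$. Hence $\delta_{32r}(\A)\le0.69$ suffices for all angles and weights. For comparison, the thresholds for optimized non-uniform weights in \cite[Table~I]{ADH} range from $0.32$ to $0.68$.
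\end{rem}

\section{Large Prior Subspaces}\label{sec:large}
A large prior subspace with small weights makes some matrices of high rank almost free in \eqref{program}. The RIP does not keep such matrices out of the kernel of $\A$, and so Claim~\ref{claim} cannot hold for all $r'$.

\begin{prop}\label{counter}
For every $r\ge1$ and $r'\ge23r$, Claim~\ref{claim} fails for an instance with $n=2r'$, positive weights, $\rank X=r$ and $e=0$.
\end{prop}
\begin{proof}
Put $\ell:=r'-r$ and $\eta:=r/(64\ell)$. Let $\widetilde U=\widetilde V$ consist of the first $r'$ columns of $I$, and let $\Lambda=\Gamma=\diag(\frac14I_r,\eta I_\ell)$. With blocks of sizes $r,\ell,\ell,r$, set
\[
X=\begin{bmatrix}I_r&0&0&0\\0&0&0&0\\0&0&0&0\\0&0&0&0\end{bmatrix},\quad
Y=\begin{bmatrix}0&0&0&0\\0&0&I_\ell&0\\0&I_\ell&0&0\\0&0&0&0\end{bmatrix}.
\]
All principal angles vanish. Thus $\alpha_3=1/2$ and $\alpha_4=2(1-\eta)$, and the parameter of Claim~\ref{claim} satisfies $\rho^2<17/60<13/45$.

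The matrix $W:=Y-X$ has $m:=r+2\ell\ge45r$ nonzero singular values, all equal to $1$. Put $\omega:=\sqrt{13/45}$, $\delta:=(1-\omega)/(1+\omega)$ and
\[
\A(Z):=(1+\delta)\,\mathrm{vec}\Big(Z-\frac{\langle Z,W\rangle_F}{m}W\Big).
\]
If $\rank Z\le32r$, then $\langle Z,W\rangle_F^2\le\|Z\|_*^2\le32r\|Z\|_F^2$, so
\[
\omega^2\|Z\|_F^2\le\|Z\|_F^2-\frac{\langle Z,W\rangle_F^2}{m}
=\frac{\|\A(Z)\|_2^2}{(1+\delta)^2}\le\|Z\|_F^2.
\]
As $(1+\delta)\omega=1-\delta$, the RIP holds with constant $\delta$. Condition \eqref{cond} holds because $\omega>\rho$.

Take $y=\A(X)$ and $e=0$. The objective is a norm, so \eqref{program} has a solution, and Claim~\ref{claim} would force it to be $X$. But $Y$ is feasible since $\A(W)=0$, and
\[
\|PYQ\|_*=2\ell\eta=\frac r{32}<\frac r{16}=\|PXQ\|_*.\qedhere
\]
\end{proof}

A condition that does not involve $r'$ is still available, at the price of a numerical factor. This supplement is not used in the proof of Theorem~\ref{main}.

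\begin{prop}\label{cap}
For every $r'\ge r$, the error bound of Theorem~\ref{main} also holds with $\mu$ replaced by $6$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:cap}.
\end{proof}

\section{Conclusion}\label{sec:end}
The weighting matrices in \eqref{program} are low-rank perturbations of the identity. This observation reduces the multi-weight guarantee to one tail estimate and the standard RIP block argument. It gives the bound of \cite{ADH} unchanged for $r'\le15r$, and a corrected bound for all $r'$. Some correction is necessary once $r'\ge23r$.

\appendices
\section{Necessary Lemmas}\label{app:lem}
Let $\widehat X$ solve \eqref{program}. Put $H:=\widehat X-X$ and $\sigma_i:=\sigma_i(H)$, and recall that $k=32r$. We measure the head and the tail of $H$ by
\[
h:=\Big(\sum_{i\le k}\sigma_i^2\Big)^{1/2},\qquad
t:=\frac{\tau_{24r}(H)}{\sqrt k}.
\]
The RIP bounds the head by the tail, and optimality bounds the tail by the head.

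\begin{lem}\label{lem:rip}
We have $\|H\|_F\le h+t$ and
\[
(1-\delta)h\le2e+(1+\delta)t.
\]
\end{lem}
\begin{proof}
Suppose that the entries of $x\in\mathbb{R}^k$ lie in $[\beta,\beta+\nu]$, where $\beta\ge0$. Splitting off the constant vector with entries $\beta$ and then using the AM--GM inequality gives the inequality of \cite{CWX}:
\[
\|x\|_2\le\sqrt k\,\beta+\sqrt{\nu(\|x\|_1-k\beta)}
\le\frac{\|x\|_1}{\sqrt k}+\frac{\sqrt k}{4}\nu.
\]
Cut the SVD of $H$ into consecutive blocks of $k$ terms, $H=\sum_{j\ge0}H_j$, so that $\|H_0\|_F=h$. For $j\ge1$, the $k$ singular values in block $j$ lie in $[\sigma_{(j+1)k},\sigma_{jk}]$. The lengths of these intervals add up to $\sigma_k$. Therefore
\[
\sum_{j\ge1}\|H_j\|_F\le\frac{\tau_{32r}(H)+8r\,\sigma_{32r}}{\sqrt k}\le t,
\]
which proves the first assertion. Since $X$ and $\widehat X$ are both feasible, $\|\A(H)\|_2\le2e$. Applying the RIP to each block in
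\[
\|\A(H_0)\|_2\le2e+\sum_{j\ge1}\|\A(H_j)\|_2
\]
proves the second.
\end{proof}

\begin{lem}[Null space property]\label{lem:nsp}
We have
\[
\tau_{24r}(H)\le\Big(a_ua_v+\sqrt{\tfrac85}\,\mu(b_u+b_v)\Big)\sqrt r\,h+2\|X_{r^+}\|_*.
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:nsp}.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{app:main}
By \eqref{alphas}, the Cauchy--Schwarz inequality and $\frac14+\frac85<2$,
\[
a_ua_v+\sqrt{\tfrac85}\,\mu(b_u+b_v)
\le\sqrt{2(\alpha_3^2+\mu^2\alpha_4^2)}\le\sqrt{30}\,\rho.
\]
So Lemma~\ref{lem:nsp} gives $t\le\rho h+\varepsilon$, where $\varepsilon:=2\|X_{r^+}\|_*/\sqrt{30r}$. Inserting this into Lemma~\ref{lem:rip} yields
\[
Dh\le2e+(1+\delta)\varepsilon,\qquad
\|H\|_F\le(1+\rho)h+\varepsilon.
\]
Since $D>0$ and $(1+\rho)(1+\delta)+D=2$, we conclude that
\[
\|H\|_F\le\frac{2\varepsilon+2(1+\rho)e}{D}=C_0\|X_{r^+}\|_*+C_1e.
\]
This is \eqref{bound}.\qed

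\section{Null Space Property}\label{app:nsp}
We prove Lemma~\ref{lem:nsp}. By \eqref{split} and \eqref{subadd},
\begin{align}\label{three}
\tau_{24r}(H)\le{}&\tau_{2r}(PHQ)+\tau_{11r}\big((I-P)H\big)\nonumber\\
&+\tau_{11r}\big(PH(I-Q)\big).
\end{align}

\emph{The first term.} Let $\Pi_u$ and $\Pi_v$ be the orthogonal projections onto the ranges of $PU$ and $QV$. Both have rank at most $r$. For integers $q\ge1$ we have $P^q=I-\widetilde U(I-\Lambda^q)\widetilde U^T$, so \eqref{aligned} gives
\[
U^TP^qU=\diag(\lambda_i^qc_i^2+s_i^2)_{i\le r}.
\]
Comparing $q=4$ with $q=2$ shows that $\|P(PUx)\|_2\le a_u\|PUx\|_2$ for all $x$. Hence $\|\Pi_uP\|=\|P\Pi_u\|\le a_u$, and likewise $\|Q\Pi_v\|\le a_v$.

Put $S:=PX_rQ$ and $M:=S+PHQ=P(\widehat X-X_{r^+})Q$. Optimality gives $\|P\widehat XQ\|_*\le\|PXQ\|_*$. Since $P$ and $Q$ are contractions, it follows that
\[
\|M\|_*\le\|S\|_*+2\|X_{r^+}\|_*.
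\]
On the other hand,
\[
S=\Pi_uS\Pi_v=\Pi_uM\Pi_v-(\Pi_uP)H(Q\Pi_v).
\]
Both matrices on the right have rank at most $r$, so \eqref{ideal} gives
\[
\|S\|_*\le\sum_{i\le r}\sigma_i(M)+a_ua_v\sum_{i\le r}\sigma_i.
\]
Add the two inequalities and use $\sum_{i\le r}\sigma_i\le\sqrt r\,h$. Because $\rank S\le r$, we obtain
\begin{equation}\label{cone}
\tau_{2r}(PHQ)\le\tau_r(M)\le a_ua_v\sqrt r\,h+2\|X_{r^+}\|_*.
\end{equation}

\emph{The other two terms.} These vanish if $r'\le11r$. In general, separate the first $r$ weights in \eqref{PQ} from the rest. This writes $I-P$ as a matrix of rank at most $r$ plus a matrix $B_u$ with $\rank B_u\le r'-r$ and $\|B_u\|=b_u$. By \eqref{subadd} and \eqref{ideal},
\[
\tau_{11r}\big((I-P)H\big)\le\tau_{10r}(B_uH)\le b_u\sum_{10r<i\le r'-r}\sigma_i.
\]
The sum has $4\mu r$ terms, each at most $\sigma_{10r}\le h/\sqrt{10r}$. The right side is therefore at most $\sqrt{8/5}\,\mu b_u\sqrt r\,h$. Define $B_v$ from $Q$ in the same way. Since $\|P\|\le1$, the last term of \eqref{three} obeys the same bound with $b_v$ in place of $b_u$. Adding the three estimates proves the lemma.\qed

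\section{Proof of Proposition \ref{cap}}\label{app:cap}
Here $\rho^2\ge(\alpha_3^2+36\alpha_4^2)/15$. Since $\frac1{32}+\frac1{36}<\frac1{15}$, the Cauchy--Schwarz inequality and \eqref{cond} give
\begin{equation}\label{cs}
\alpha_3/\sqrt{32}+\alpha_4\le\rho<1.
\end{equation}
In particular, $w:=(1-b_u)(1-b_v)\ge1-\alpha_4>0$. Let $P_0:=I-B_u$ and $Q_0:=I-B_v$, with $B_u,B_v$ as in Appendix~\ref{app:nsp}. Then $\|P_0^{-1}\|\,\|Q_0^{-1}\|\le1/w$, and
\[
P_0HQ_0-PHQ=(P_0-P)HQ_0+PH(Q_0-Q)
\]
has rank at most $2r$. By \eqref{ideal} and \eqref{subadd},
\[
w\,\tau_{24r}(H)\le\tau_{24r}(P_0HQ_0)\le\tau_{2r}(PHQ).
\]
With \eqref{cone} and \eqref{alphas}, this gives $2wt\le\alpha_3\|H\|_F/\sqrt{32}+2\varepsilon$, where $\varepsilon$ is as in Appendix~\ref{app:main}. Lemma~\ref{lem:rip} implies $(1-\delta)\|H\|_F\le2e+2t$. Multiply by $w\le1$ and use $w(1-\delta)\ge1-\delta-\alpha_4$ and \eqref{cs} to get
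\[
(1-\delta-\rho)\|H\|_F\le2e+2\varepsilon.
\]
Since $1-\delta-\rho\ge D>0$, the bound \eqref{bound} follows.\qed

\end{document}
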